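\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\unn}{u_{\textup{nn}}}
\newcommand{\pd}{p_{\textup{d}}}
\newcommand{\ug}{\underline{g}}

\title{Sharp Growth Conditions for Non-Parametric\\ Neuro-Adaptive Control without Barrier Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trajectory tracking for fully actuated second-order systems with unknown dynamics and a positive definite input matrix, controlled by a trained neural network together with adaptive feedback. Verginis, Xu and Topcu proved asymptotic tracking, with no reciprocal (barrier) term in the controller, when the drift left over by the network grows at most linearly. We determine how much growth can be tolerated. First, we keep their policy unchanged. If the input matrix is bounded below by $\ug I$, the policy handles every residual drift bounded by $a\|\dot x\|^2+b\|x\|^3$ plus lower-order terms if and only if $a<2\sqrt{\ug k_{\ell_1}}$ and $b<\frac{27}{8}\ug k_{\ell_1}k_1^2$, where $k_1$, $k_{\ell_1}$ are its gains. Second, we change one adaptation law. The growth in the position may then be arbitrary and unknown. The growth in the velocity need only be dominated, up to an unknown factor and along an unknown sequence of speeds, by a function that the designer chooses. The position error converges to zero and obeys a prescribed transient bound that does not depend on the plant. Hence temporal logic tasks are satisfied when the planned trajectory has a margin that exceeds the initial error. Third, we show that a velocity condition of this form is necessary. If any finite-dimensional continuous-time policy with locally bounded right-hand side prevents finite escape for a family of growth bounds, then the modified policy, suitably tuned, achieves tracking for the whole family.
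\end{abstract}

\section{Introduction}\label{sec:intro}

A controller learned from data is rarely accurate away from the states on which it was trained. One remedy is to add an online adaptive term that compensates for whatever the learned controller leaves behind. The value of the resulting guarantee depends on how large this residual is allowed to be.

Verginis, Xu and Topcu \cite{VXT} carried out this program for systems $\ddot x=f+gu$ with unknown $f$ and $g$. They add two adaptive feedback terms to a neural network $\unn$. Their main theorem gives asymptotic tracking of a trajectory planned for a temporal logic task, with bounded signals, provided that
\begin{equation}\label{eq:linear}
\|f(\bar x,t)+g(\bar x,t)\unn(\bar x,t)\|\le d\|\bar x\|+B,\qquad \bar x=[x^\top,\dot x^\top]^\top,
\end{equation}
for unknown constants $d$ and $B$. Their design deliberately avoids the reciprocal terms of funnel control, which are singular on the boundary of a prescribed error region.

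The theorem has two restrictions. Condition \eqref{eq:linear} excludes Coriolis forces, quadratic drag and cubic springs, and a globally Lipschitz network cannot cancel such terms. Moreover, convergence alone does not imply that a task with deadlines is fulfilled; transient bounds are left as future work in \cite{VXT}. This paper asks how far both restrictions can be removed without a reciprocal term.

\subsection{Contributions and Significance}

All results concern fully actuated second-order systems with exact state measurements, unconstrained inputs, and an input matrix that is positive definite uniformly in time.

Firstly, we find the exact growth threshold of the policy of \cite{VXT} (Theorem~\ref{th:sharp}), under the global lower bound on $g$ that is used there. For every choice of gains, the policy tolerates the growth $(1+\|x\|)^\alpha(1+\|\dot x\|)^\beta$ with an arbitrary coefficient if and only if $\beta<2$ and $\alpha+\beta<3$. For the critical terms, $\|\dot x\|^2$ and a general class of cubic terms, we give necessary and sufficient conditions on the coefficients, including the cases of equality.

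Secondly, we modify one adaptation law (Theorem~\ref{th:new}). The modified policy needs no bound on the growth in the position and no global lower bound on $g$. One tuning covers, for instance, every drift that is polynomial in the velocity, of unknown degree, with arbitrary continuous functions of the position as coefficients. The policy guarantees asymptotic tracking and $\|e(t)\|<\exp(-k_1t)\|e(0)\|+\varepsilon$, where $e$ is the position error and the designer chooses $\varepsilon$. This yields task satisfaction for plans with a margin larger than the initial error (Corollary~\ref{cor:task}).

Thirdly, we prove that the remaining condition on the velocity is the weakest possible among finite-dimensional continuous-time policies with locally bounded right-hand side (Theorem~\ref{th:complete}). No policy of this class tolerates a family of growth bounds that the modified policy, suitably tuned, does not.

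\subsection{Related work}

The linear adaptive term of \cite{VXT} descends from the high-gain stabilizer $u=-ky$, $\dot k=y^2$ of Morse, Willems and Byrnes; see \cite{Ilchmann93,Survey}. Its discontinuous term is an adaptive sliding-mode term, as in \cite{Plestan}. The later multi-agent version \cite{VXT2} also relies on a growth condition on the residual drift.

The most general nonsingular adaptive designs known to us handle superlinear drifts through a \emph{known bounding function} of the whole state, with unknown parameters. This approach is due to Corless and Leitmann \cite{CL} and Ryan \cite{Ryan91,Ryan94}; see \cite{Roy} for a version aimed at mechanical systems. These are the closest predecessors of Theorem~\ref{th:new}, which needs no such function for the position and only a $\liminf$ bound for the velocity. Roup and Bernstein \cite{RB} allow unknown position-dependent damping and stiffness in scalar stabilization, but require them to be bounded below. Miller and Davison \cite{MD} obtain prescribed transients for linear plants with a rapidly increasing switched gain.

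Funnel and prescribed-performance controllers need no growth condition \cite{IRS,BR}. Several of them also achieve asymptotic tracking \cite{LT,VD,BIR}, and recent versions do so with continuous feedback under further assumptions \cite{BRIC,GVKB}. All of these use terms that are unbounded near a funnel boundary. We do not cover more plants than they do. Our results identify which part of their generality can be obtained without a singular term, and which part cannot.

Critical growth rates for adaptive control are well studied in discrete time \cite{Guo,XG,Liu}, where the obstruction is the delay between observing and acting. We are not aware of earlier counterparts of Theorems~\ref{th:sharp} and~\ref{th:complete}. Two ideas in our proofs are classical. The integration of the error inequality against the gain in Lemma~\ref{lem:bounded} is the standard argument of high-gain adaptive control \cite{Ilchmann93,Survey}. The velocity bound in Theorem~\ref{th:new} adapts the Bernstein--Nagumo estimate for second-order boundary value problems \cite{Nagumo}.

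\section{Preliminaries and Problem Formulation}

\subsection{Signal interval temporal logics}

Formulas of signal interval temporal logic (SITL) are built from predicates on a signal $y:[0,\infty)\to\R^n$, Boolean connectives, and until operators with time intervals \cite{LD}. We write $(y,0)\models\varphi$ if $y$ satisfies $\varphi$ at time zero. We need only the following notion of robustness, which is standard \cite{FP}. A signal $p$ satisfies $\varphi$ \emph{with margin} $\rho>0$ if $(y,0)\models\varphi$ for every continuous $y$ with $\sup_{t\ge0}\|y(t)-p(t)\|\le\rho$.

\subsection{Problem Statement}

The plant is
\begin{equation}\label{eq:plant}
\ddot x=f(\bar x,t)+g(\bar x,t)u,\qquad x,u\in\R^n,
\end{equation}
where $\bar x$ is measured and $f$, $g$ are unknown. Throughout, $f$, $g$ and the network $\unn$ are continuous in $\bar x$, measurable in $t$, and bounded on $K\times[0,\infty)$ for every compact $K\subset\R^{2n}$.

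\begin{assumption}\label{ass:g}
For each compact $K\subset\R^{2n}$ there is $g_K>0$ such that $\xi^\top g(\bar x,t)\xi\ge g_K\|\xi\|^2$ for all $\xi\in\R^n$, $\bar x\in K$ and $t\ge0$.
\end{assumption}

We write $g\succeq\ug I$ if a single constant $\ug>0$ serves for all $K$. Positive definiteness is stated pointwise in \cite{VXT}, but the proof there uses such a constant. Some uniformity is indispensable, since no bounded input keeps $\ddot x=1+\exp(-t)u$ bounded.

The objective is to make $x$ converge to a planned trajectory with bounded signals and, if possible, to ensure $(x,0)\models\varphi$.

\section{Main Results}

We first fix the offline ingredients. We then determine the limits of the policy of \cite{VXT}, design a policy that goes beyond them, and show that the growth condition of the new policy is necessary. All proofs are in Appendix~\ref{app:A}.

\subsection{Neural network and open-loop trajectory}

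The way in which $\unn$ is trained plays no role, and $\unn=0$ is allowed. The network enters the analysis through the \emph{residual drift}
\[
F(\bar x,t)\coloneqq f(\bar x,t)+g(\bar x,t)\unn(\bar x,t).
\]
The planned trajectory $\pd$ is a $C^2$ function with $\pd$, $\dot p_{\textup d}$, $\ddot p_{\textup d}$ bounded. For a gain $k_1>0$, the errors are
\[
e\coloneqq x-\pd,\qquad e_v\coloneqq\dot e+k_1e .
\]

\subsection{The growth threshold of the original policy}

The policy of \cite{VXT} is
\begin{subequations}\label{eq:old}
\begin{align}
u&=\unn(\bar x,t)-k_2e_v-\hat\ell_1e_v-\hat\ell_2\hat e_v,\label{eq:u}\\
\dot{\hat\ell}_1&=k_{\ell_1}\|e_v\|^2,\label{eq:l1}\\
\dot{\hat\ell}_2&=k_{\ell_2}\|e_v\|,\label{eq:l2}
\end{align}
\end{subequations}
where the gains and the initial values $\hat\ell_1(0)$, $\hat\ell_2(0)$ are positive, and $\hat e_v=e_v/\|e_v\|$ for $e_v\neq0$. When $e_v=0$, we allow $\hat e_v$ to be any vector in the closed unit ball. This includes all Filippov solutions.

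We say that a policy \emph{achieves tracking} if, from every initial state, every maximal closed-loop solution is defined on $[0,\infty)$, the signals $\bar x$, $u$, $\hat\ell_i$, $\dot{\hat\ell}_i$ are bounded, and $(e(t),e_v(t))\to0$.

Call a continuous function $H:[0,\infty)^2\to[0,\infty)$ an \emph{admissible cubic} if $H(\lambda r,\lambda w)=\lambda^3H(r,w)$ for all $\lambda\ge0$, and $H(1,\sigma)=O(\sigma^\beta)$ as $\sigma\to\infty$ for some $\beta<2$. Examples are nonnegative combinations of the monomials $r^{3-\beta}w^\beta$, $0\le\beta<2$.

\begin{assumption}\label{ass:crit}
For a constant $a\ge0$ and an admissible cubic $H$, there are unknown $d>0$ and $q\in(1,2)$ such that, for all $\bar x\in\R^{2n}$ and $t\geq0$,
\begin{equation}\label{eq:crit}
\|F(\bar x,t)\|\le a\|\dot x\|^2+H(\|e\|,\|e_v\|)+d\,(1+\|x\|)(1+\|\bar x\|)^q .
\end{equation}
\end{assumption}

Condition \eqref{eq:linear} implies \eqref{eq:crit} with $a=0$ and $H=0$.

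\begin{theorem}\label{th:sharp}
Fix $n\ge1$, the gains and initial values of \eqref{eq:old}, $\ug>0$, $a\ge0$, and an admissible cubic $H$. Consider the conditions
\begin{equation}\label{eq:threshold}
a<2\sqrt{\ug k_{\ell_1}},\qquad\qquad H(1,\sigma)<\frac{\ug k_{\ell_1}\sigma^3}{2(\sigma-k_1)}\quad\text{for all }\sigma>k_1 .
\end{equation}
\begin{enumerate}
\item[(i)] If both hold, then \eqref{eq:old} achieves tracking whenever $g\succeq\ug I$ and Assumption~\ref{ass:crit} holds.
\item[(ii)] If either fails, then for $\pd=0$, $\unn=0$ and $g=\ug I$ there is a smooth time-invariant $f$ that satisfies Assumption~\ref{ass:crit} and for which the closed loop has an unbounded solution.
\end{enumerate}
\end{theorem}

The policy tolerates more than linear growth because $\hat\ell_1$ accumulates at least a multiple of $\|e\|^2$ during any large excursion. The term $\hat\ell_1e_v$ therefore acts like a cubic feedback. The two conditions in \eqref{eq:threshold} correspond to the two ways in which the state can still escape. In the first, the velocity blows up in finite time while the position grows logarithmically. In the second, position and velocity grow exponentially at the rate $\sigma-k_1$.

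\begin{corollary}\label{cor:monomial}
Fix the gains of \eqref{eq:old} and $\ug>0$, and consider plants with $g\succeq\ug I$.
\begin{enumerate}
\item[(a)] Let $a,b\ge0$. The policy achieves tracking for all $\pd$ and all plants such that
\[
\|F\|\le a\|\dot x\|^2+b\|x\|^3+d(1+\|x\|)(1+\|\bar x\|)^q\quad\text{for some }d>0,\ q<2,
\]
if and only if $a<2\sqrt{\ug k_{\ell_1}}$ and $b<\frac{27}{8}\ug k_{\ell_1}k_1^2$.
\item[(b)] Let $\alpha,\beta\ge0$. The policy achieves tracking for all $\pd$ and all plants such that $\|F\|\le d(1+\|x\|)^\alpha(1+\|\dot x\|)^\beta$ for some $d>0$, if and only if $\beta<2$ and $\alpha+\beta<3$.
\end{enumerate}
\end{corollary}

\subsection{Feedback control design for arbitrary growth in the position}

By Theorem~\ref{th:sharp}, further progress requires a different policy. Choose $\gamma\in(1,2)$ and a continuous nondecreasing function $\psi:[0,\infty)\to[1,\infty)$. We keep \eqref{eq:u} and \eqref{eq:l1}, and replace \eqref{eq:l2} by
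\begin{equation}\label{eq:new}
\dot{\hat\ell}_2=k_{\ell_2}\,|\hat\ell_2|^{\gamma}\,\psi(2\|e_v\|)\,\|e_v\| .
\end{equation}
We call this the \emph{modified policy}. The right-hand side of \eqref{eq:new} is continuous on the whole state space. Put
\begin{equation}\label{eq:eps}
\varepsilon\coloneqq\frac{1}{(\gamma-1)\,k_{\ell_2}\,\hat\ell_2(0)^{\gamma-1}},
\end{equation}
which the designer can set to any positive value, and
\[
\Omega(X,V)\coloneqq\sup\{\|F(\bar x,t)\|:\ \|x\|\le X,\ \|\dot x\|\le V,\ t\ge0\}.
\]

\begin{assumption}\label{ass:vel}
For every $X\ge0$, $\ \displaystyle\liminf_{V\to\infty}\frac{\Omega(X,V)}{V^2\psi(V)}<\infty$.
\end{assumption}

This assumption places no restriction on how fast $\Omega$ grows with $X$. It restricts the growth in $V$ only along some sequence of speeds, which need not be known. For $\psi\equiv1$ it is implied by Assumption~\ref{ass:crit}, whatever $a$ and $H$ are. If $\|F\|\le d\,\omega(\|\bar x\|)$ for a known continuous nondecreasing $\omega\geq1$, it holds with $\psi(V)=\omega(2V)$.

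\begin{theorem}\label{th:new}
Under Assumptions~\ref{ass:g} and~\ref{ass:vel}, the modified policy achieves tracking for all positive gains and initial gain values. Moreover, every solution satisfies
\begin{equation}\label{eq:transient}
\int_0^\infty\|e_v(t)\|\,dt\le\varepsilon,\qquad\quad \|e(t)-\exp(-k_1t)e(0)\|<\varepsilon\quad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

The two bounds on $\gamma$ have separate roles. Since $\gamma>1$, the gain $\hat\ell_2$ could reach infinity on a finite amount of integrated error. This caps the integrated error, and hence the position error, before anything is known about the plant. Since $\gamma<2$, the gain overpowers the drift before that amount is used up, and so it stays finite.

\begin{corollary}\label{cor:task}
Let Assumptions~\ref{ass:g} and~\ref{ass:vel} hold, and let $\pd$ satisfy an SITL formula $\varphi$ with margin $\rho>\|e(0)\|$. If $k_{\ell_2}$ and $\hat\ell_2(0)$ are chosen so that $\varepsilon\le\rho-\|e(0)\|$, then the modified policy ensures $(x,0)\models\varphi$.
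\end{corollary}

This choice of gains uses no information on $f$, $g$ or the quality of the network beyond the function $\psi$.

\subsection{Necessity of the velocity condition}

We now make precise what we mean by a policy without barrier terms.

\begin{definition}\label{def:lb}
A \emph{locally bounded policy} has a state $\vartheta\in\R^N$, for some $N$, and is given by
\[
(u,\dot\vartheta)\in\mathsf P(\bar x,\vartheta,t),\qquad\vartheta(0)=\vartheta_0(\bar x(0)).
\]
Here $\vartheta_0$ is defined on $\R^{2n}$, the set-valued map $\mathsf P$ has nonempty values on all of $\R^{2n}\times\R^N\times[0,\infty)$, and both map bounded sets to bounded sets. Solutions are locally absolutely continuous and satisfy the inclusion almost everywhere.
\end{definition}

The definition allows discontinuous feedback and any dependence on $\pd$ or on a network. It includes \eqref{eq:old} and the modified policy. It excludes funnel controllers.

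An \emph{envelope} is a function $\Phi:[0,\infty)^2\to(0,\infty)$ that is nondecreasing in each argument. A policy \emph{survives} $\Phi$ if, for every smooth time-invariant $f$ with $\|f(\bar x)\|\le\Phi(\|x\|,\|\dot x\|)$ and every initial plant state, its closed loop with $\ddot x=f(\bar x)+u$ has a solution on $[0,\infty)$. This is a very weak requirement, since it asks for neither boundedness nor tracking.

\begin{theorem}\label{th:complete}
Fix $n$ and $\pd$. For any family $\mathcal E$ of envelopes, the following are equivalent.
\begin{enumerate}
\item[(a)] One locally bounded policy survives every $\Phi\in\mathcal E$.
\item[(b)] There is a continuous nondecreasing $\psi\ge1$ such that $\liminf_{V\to\infty}\Phi(X,V)/\psi(V)<\infty$ for all $\Phi\in\mathcal E$ and $X\ge0$.
\item[(c)] There is a continuous nondecreasing $\psi\ge1$ for which the modified policy achieves tracking and \eqref{eq:transient} whenever Assumption~\ref{ass:g} holds and $\|F(\bar x,t)\|\le\Phi(\|x\|,\|\dot x\|)$ for some $\Phi\in\mathcal E$ and all $(\bar x,t)$.
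\end{enumerate}
The family of all envelopes does not have these properties.
\end{theorem}

Thus position and velocity play different roles. Completely unknown growth in the position can be handled by a locally bounded policy, whereas completely unknown growth in the velocity cannot.

\section{Examples}

The following examples are direct applications of the theorems; we report no simulations. Consider first the scalar plant
\[
\ddot x=c_1\dot x|\dot x|+c_2x^3+c_3x^2+c_4x|\dot x|^{3/2}+c_5\sin t+u
\]
with $\unn=0$ and the gains $k_1=1$, $k_{\ell_1}=10$ of the manipulator experiment in \cite{VXT}. By Corollary~\ref{cor:monomial}, the original policy achieves tracking for all $c_3,c_4,c_5$, provided that $|c_1|<2\sqrt{10}$ and $|c_2|<135/4$. The modified policy with $\psi\equiv1$ achieves tracking for all values of the five coefficients.

Consider next a manipulator $M(x)\ddot x+C(\bar x)\dot x+G(x)=u+\delta(\bar x,t)$. Let $M$ be continuous and positive definite, $G$ continuous, and $C(\bar x)\dot x$ a quadratic form in $\dot x$ with continuous coefficients. Let $\|\delta\|+\|\unn\|$ grow at most linearly in $\bar x$, uniformly in $t$. For $\unn$, this holds for a ReLU network whose time input is kept bounded. If the Coriolis term is not identically zero, then \eqref{eq:linear} fails for every such network. Assumptions~\ref{ass:g} and~\ref{ass:vel} hold with $\psi\equiv1$, so Theorem~\ref{th:new} and Corollary~\ref{cor:task} apply.

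Finally, the single choice $\psi(V)=\exp(V)$ covers every residual drift with $\|F\|\le\omega(\|x\|)(1+\|\dot x\|)^m$, where the continuous function $\omega$ and the degree $m$ are both unknown.

\section{Discussion and Limitations}

The modified policy is defined at every state, and $\hat\ell_2$ is bounded along each solution. The bound depends on the plant; see \eqref{eq:gainbound}. This dependence cannot be avoided, because the input must eventually balance a constant disturbance of unknown size. The quantity $\hat\ell_2^{1-\gamma}$ measures how much integrated error is still allowed, so \eqref{eq:new} has an effect similar to a barrier on that integral. Exact measurements and unconstrained inputs are therefore essential. With persistent noise or saturation our proof does not apply, and $\hat\ell_2$ may escape in finite time.

As in \cite{VXT}, the input is discontinuous. The bounds \eqref{eq:transient} do not limit the peak velocity uniformly over plants. Theorem~\ref{th:sharp}(ii) is a worst-case statement, so an individual plant beyond the threshold may still be controlled. Theorem~\ref{th:complete} concerns growth bounds and the policies of Definition~\ref{def:lb}; it does not cover policies whose state jumps. We do not treat the unicycle extension of \cite{VXT}.

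\section{Conclusion and Future Work}

For the systems considered here, the linear growth condition of \cite{VXT} can be replaced by an exact threshold, quadratic in the velocity and cubic in the position, with no change to the policy. Changing one adaptation law removes the restriction on the position and provides a prescribed transient. The remaining restriction on the velocity is necessary for locally bounded policies. Noisy measurements and underactuated systems are natural next steps.

\section{Reproducibility statement}

Appendix~\ref{app:A} contains the proofs of all results. Beyond elementary analysis, they use the existence and continuation of solutions of differential inclusions, and Barbalat's lemma. Both are recalled there.

\appendix
\section{Appendix}\label{app:A}

\subsection*{Notation}

We write
\[
r=\|e\|,\quad R=1+r,\quad w=\|e_v\|,\quad \ell=\hat\ell_1,\quad\kappa=k_{\ell_1},\quad\Delta=F-\ddot p_{\textup d}+k_1\dot e .
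\]
The letter $C$ denotes positive constants that may depend on the data and on the solution, but not on time. Differential inequalities hold almost everywhere. The first coordinate vector of $\R^n$ is $\mathbf i_1$.

\subsection*{Nonsmooth Analysis}

For both policies, the closed loop is a differential inclusion whose right-hand side is locally bounded, has nonempty compact convex values, and is measurable in $t$ and upper semicontinuous in the state. Hence solutions exist and extend to a maximal interval $[0,T)$, and a bounded maximal solution has $T=\infty$ \cite[\S7]{Filippov}. Barbalat's lemma states that a uniformly continuous integrable function on $[0,\infty)$ tends to zero.

Two locally absolutely continuous functions have the same derivative almost everywhere on the set where they coincide. So a maximum of finitely many such functions has the derivative of any active branch, and
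\begin{equation}\label{eq:clamp}
\frac{d}{dt}\min\{\max\{\phi,c_1\},c_2\}=\dot\phi\,\mathbf 1_{\{c_1<\phi<c_2\}}\qquad(c_1<c_2).
\end{equation}
In particular, if $\dot\phi\le0$ on $\{c_1<\phi<c_2\}$, then $\phi$ stays in $(-\infty,c_1]$ once it is there.

The adaptive gains are nondecreasing, hence positive. The errors satisfy
\[
\dot e=e_v-k_1e,\qquad\dot e_v=\Delta-g\big((k_2+\hat\ell_1)e_v+\hat\ell_2\hat e_v\big).
\]
If $\xi^\top g\xi\ge g_0\|\xi\|^2$ along the solution, with $g_0\ge0$, this gives
\begin{equation}\label{eq:basic}
\dot r\le w-k_1r,\qquad \dot w\le\|\Delta\|-g_0(\hat\ell_1w+\hat\ell_2)\ \text{ on }\{w>0\},\qquad\dot w=0\ \text{ on }\{w=0\}.
\end{equation}

The next lemma covers both policies, since \eqref{eq:l2} is \eqref{eq:new} with $\gamma=0$ and $\psi\equiv1$.

\begin{lemma}\label{lem:bounded}
Let Assumption~\ref{ass:g} hold, and consider \eqref{eq:u}, \eqref{eq:l1}, \eqref{eq:new} with $\gamma\in[0,2)$. If $e$ and $e_v$ are bounded along a maximal solution, then $T=\infty$, the signals $\bar x$, $u$, $\hat\ell_i$, $\dot{\hat\ell}_i$ are bounded, and $(e,e_v)\to0$.
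\end{lemma}

\begin{proof}
The state $\bar x$ stays in a compact set. Hence $\|\Delta\|\le D$ for some $D$, and \eqref{eq:basic} holds with some $g_0>0$. Let $\Psi(w)=\int_0^ws\,\psi(2s)\,ds$. Then
\[
\frac{d}{dt}\Psi(w)\le(D-g_0\hat\ell_2)\,\psi(2w)\,w=\frac{(D-g_0\hat\ell_2)\,\dot{\hat\ell}_2}{k_{\ell_2}\hat\ell_2^{\gamma}},
\]
and therefore
\begin{equation}\label{eq:integrated}
0\le\Psi(w(t))\le\Psi(w(0))+\frac1{k_{\ell_2}}\int_{\hat\ell_2(0)}^{\hat\ell_2(t)}(D-g_0s)\,s^{-\gamma}\,ds .
\end{equation}
Since $\gamma<2$, the integral tends to $-\infty$ as its upper limit tends to infinity. So $\hat\ell_2$ is bounded. From $\dot{\hat\ell}_2\ge k_{\ell_2}\hat\ell_2(0)^\gamma w$ we obtain $\int_0^Tw\,dt<\infty$. As $w$ is bounded, so is $\hat\ell_1$. Thus $T=\infty$, and $u$, $\dot{\hat\ell}_i$, $\dot e_v$ are bounded. Barbalat's lemma gives $w\to0$, and then $\dot e=e_v-k_1e$ gives $e\to0$.
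\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(i)]
Fix a maximal solution. After increasing $d$ and $q\in(1,2)$, we may assume that $H(r,w)\le d\,r^{3-q}(r+w)^q$. We have $1+\|x\|\le CR$, $\|\dot x\|\le w+CR$ and $\|\dot e\|\le w+k_1r$. So \eqref{eq:crit} yields
\begin{align}
\|\Delta\|&\le aw^2+H(r,w)+CR(R+w)^q,\label{eq:A}\\
\|\Delta\|&\le aw^2+C_0R^3+C_0R^{3-q}w^q,\label{eq:B}
\end{align}
for a constant $C_0>0$. From \eqref{eq:basic} and \eqref{eq:l1},
\begin{equation}\label{eq:three}
\dot r\le w-k_1r,\qquad\dot w\le\|\Delta\|-\ug\ell w,\qquad\dot\ell=\kappa w^2 .
\end{equation}
In particular $\frac{d}{dt}r^2\le2rw-2k_1r^2\le w^2/(2k_1)$, so that
\begin{equation}\label{eq:rl}
r^2\le r(0)^2+\frac{\ell}{2k_1\kappa}.
\end{equation}

Suppose first that $\ell$ is bounded. Then $r$ is bounded and $\int_0^Tw^2dt<\infty$. By \eqref{eq:B}, $\dot w\le Cw^2$ on $\{w>1\}$, so $w\le\max\{1,w(0)\}+C\int_0^Tw^2dt$. Lemma~\ref{lem:bounded} then gives the conclusion.

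It remains to exclude that $\ell(t)\to\infty$ as $t\to T$. Assume that it does. Below, ``eventually'' means on some interval $[t_0,T)$, and limits are taken as $t\to T$. Set
\[
y=r/\sqrt\ell,\qquad z=w/\sqrt\ell .
\]
By \eqref{eq:rl}, $y$ is bounded. Since $\dot\ell/\ell=\kappa z^2$, we have $\int_{t_0}^Tz^2dt=\infty$ for every $t_0<T$.

\medskip\noindent\emph{Step 1: $y\to0$.}
By \eqref{eq:three} and \eqref{eq:A},
\begin{align}
\dot y&\le P(y,z)\coloneqq z-k_1y-\tfrac\kappa2yz^2,\label{eq:ydot}\\
\dot z&\le\ell\,\big(H(y,z)-\ug z+o(1)\big),\label{eq:zdot}
\end{align}
where the $o(1)$ is uniform for $z$ in a bounded set. Indeed, for bounded $y$ and $z$, the three terms in \eqref{eq:A} are $O(\ell)$, $\ell^{3/2}H(y,z)$ and $O(\ell^{(1+q)/2})$, and $q<2$.

Suppose that $y_*\coloneqq\limsup y>0$. As $P(y_*,\cdot)$ is a concave quadratic with $P(y_*,0)<0$, the set $J_0=\{z\ge0:P(y_*,z)\ge0\}$ is empty or a compact interval in $(0,\infty)$. For $z\in J_0$ and $\sigma=z/y_*$ we have $\sigma-k_1\ge\frac\kappa2y_*^2\sigma^2>0$. So \eqref{eq:threshold} gives
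\[
H(y_*,z)=y_*^3H(1,\sigma)<\ug\,y_*\sigma\,\frac{\kappa y_*^2\sigma^2}{2(\sigma-k_1)}\le\ug z .
\]
Choose a bounded open interval $J\supset J_0$ in $(0,\infty)$, empty if $J_0$ is empty, on whose closure $H(y_*,z)<\ug z$. The function $P(y,z)/(1+z^2)$ extends continuously to $z=\infty$ with the value $-\kappa y/2$. By compactness there are $\delta>0$ and $\eta\in(0,y_*)$ such that, whenever $|y-y_*|\le\eta$,
\[
P(y,z)\le-\delta(1+z^2)\quad\text{for }z\in[0,\infty)\setminus J,\qquad\quad H(y,z)-\ug z\le-2\delta\quad\text{for }z\in J .
\]
Let $\chi(z)$ be the length of $J\cap[0,z]$. Choose $\theta>0$ with $\theta\chi\le\eta/2$, and put $Y=y+\theta\chi(z)$.

Eventually $y\le y_*+\eta$. If in addition $Y>y_*-\eta/2$, then $|y-y_*|\le\eta$. At such times, \eqref{eq:clamp}, \eqref{eq:ydot} and \eqref{eq:zdot} give $\dot Y\le-\delta(1+z^2)$ if $z\notin J$, and eventually $\dot Y\le C-\theta\delta\ell$ if $z\in J$. Since $J$ is bounded and $\ell\to\infty$, it follows that eventually
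\[
\dot Y\le-\delta(1+z^2)\qquad\text{on }\{Y>y_*-\eta/2\}.
\]
Because $Y\ge0$ and $\int z^2dt$ diverges, $Y$ enters $[0,y_*-\eta/2]$ and stays there. This contradicts $\limsup Y\ge y_*$. Hence $y\to0$, that is,
\begin{equation}\label{eq:small}
R^2/\ell\to0 .
\end{equation}

\medskip\noindent\emph{Step 2: a dichotomy.}
Define
\[
Q=\frac{\max\{w,\ R^{3-q}w^{q-1}\}}{\ell},
\]
and fix $c>0$ with $(a+C_0)c\le\ug/4$ and $c\le(q-1)\ug/4$. By \eqref{eq:B} and \eqref{eq:three},
\begin{equation}\label{eq:Qc}
\dot w\le C_0R^3-\tfrac34\ug\ell w\qquad\text{on }\{Q\le c\}.
\end{equation}
If $z\ge1$, then $R^3\le(R/\sqrt\ell)^3\ell w$. So by \eqref{eq:small}, eventually
\begin{equation}\label{eq:decay}
\dot w\le-\tfrac12\ug\ell w\qquad\text{on }\{Q\le c,\ z\ge1\}.
\end{equation}
Moreover, $Q=\max\{z/\sqrt\ell,\ (R/\sqrt\ell)^{3-q}z^{q-1}\}$, so eventually $Q\le c$ whenever $z\le2$. Hence eventually $\dot z\le0$ on $\{1<z<2\}$. Therefore either $z\le1$ eventually, or $z>1$ eventually.

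\medskip\noindent\emph{Step 3: the case $z\le1$.}
Here \eqref{eq:Qc} eventually holds almost everywhere. On $\{w\ge k_1R/2\}$ we have $R^3\le(2/k_1)R^2w$, so eventually $\dot w\le0$ there, by \eqref{eq:small}. On $\{k_1R/2\ge\max\{w,k_1\}\}$ we have $\dot R\le w+k_1-k_1R\le0$. Thus $\max\{w,k_1R/2,k_1\}$ is eventually nonincreasing, and $e$, $e_v$ are bounded. By Lemma~\ref{lem:bounded}, $\ell$ is bounded, a contradiction.

\medskip\noindent\emph{Step 4: the case $z>1$.}
Now $w>\sqrt\ell\to\infty$. On $\{Q\le c\}$ we have \eqref{eq:decay} and $\dot R/R\le w\le c\ell$. Hence, on this set,
\[
\frac{d}{dt}\log\big(R^{3-q}w^{q-1}\big)\le\Big(2c-\tfrac12(q-1)\ug\Big)\ell\le0 ,
\]
and so $\dot Q\le0$. If $Q<c$ at some sufficiently late time, then $Q<c$ from then on. By \eqref{eq:decay}, $w$ is then nonincreasing, which is impossible. Thus $Q\ge c$ eventually.

Let $m=1/(q-1)>1$, and note that $(3-q)m=2m-1$. The inequality $Q\ge c$ implies
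\[
\frac1w\le\frac1{c\ell}+\Big(\frac{R^{3-q}}{c\ell}\Big)^m=\frac1\ell\Big(\frac1c+c^{-m}R\,(R^2/\ell)^{m-1}\Big).
\]
We also have $\dot R\le w=\dot\ell/(\kappa w)$. By \eqref{eq:small}, for each $\nu>0$ we eventually have
\[
\dot R\le\Big(\frac1{\kappa c}+\nu R\Big)\frac{\dot\ell}{\ell}.
\]
So $(R+1/(\kappa c\nu))\,\ell^{-\nu}$ is eventually nonincreasing, and $R=O(\ell^\nu)$ for every $\nu>0$. Since $w>\sqrt\ell$ and $q<2$, this gives $R^3+R^{3-q}w^q=o(w^2)$.

Fix $a'$ with $a<a'<2\sqrt{\ug\kappa}$. By \eqref{eq:B}, eventually $\dot w\le a'w^2-\ug\ell w$. The positive function $\zeta=w/\ell$ then satisfies
\[
\dot\zeta\le\frac{w^2}{\ell}\Big(a'-\frac{\ug}{\zeta}-\kappa\zeta\Big)\le-\frac{2\sqrt{\ug\kappa}-a'}{\kappa}\,\frac{\dot\ell}{\ell}.
\]
Since $\log\ell\to\infty$, this forces $\zeta\to-\infty$, a contradiction. Hence $\ell$ is bounded, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(ii)]
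We prescribe an unbounded motion and construct a drift that produces it. Let $\xi$ be smooth on an open interval containing $[0,T)$, with $\xi(0)=1$, $\dot\xi>0$, and $\xi(t)\to\infty$ as $t\to T$. Along $x=\xi\mathbf i_1$ we have $e_v=w\mathbf i_1$ with $w=\dot\xi+k_1\xi>0$, and \eqref{eq:l1}, \eqref{eq:l2} determine the gains. This motion solves the closed loop if the drift along it equals $\phi(t)\mathbf i_1$, where
\[
\phi=\ddot\xi+\ug\big((k_2+\hat\ell_1)w+\hat\ell_2\big).
\]

Let $E(\bar x)$ be a positive continuous function with $|\phi(t)|<E(\bar x(t))$ for all $t\in[0,T)$. Choose a smooth $\tilde\phi:\R\to\R$ with $\tilde\phi(\xi(t))=\phi(t)$ on $[0,T)$. The curve $\{\bar x(t):0\le t<T\}$ is closed and lies in the open set $O=\{\bar x:|\tilde\phi(x_1)|<E(\bar x)\}$. Take a smooth function $\omega:\R^{2n}\to[0,1]$ that equals $1$ on the curve and $0$ outside $O$. Then $f(\bar x)=\omega(\bar x)\tilde\phi(x_1)\mathbf i_1$ is smooth, satisfies $\|f\|\le E$, and produces the motion. It therefore suffices to choose $\xi$ so that $|\phi|$ stays below the right-hand side of \eqref{eq:crit} for some $d$ and $q<2$.

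Suppose that $a\ge2\sqrt{\ug\kappa}$. Let $\mu=\sqrt{\ug\kappa}$, $T=1$, and $\xi(t)=1-\mu^{-1}\log(1-t)$. Then $v\coloneqq\dot\xi=1/(\mu(1-t))$ satisfies $\dot v=\mu v^2$, and $\xi=O(\log(2+v))$. Hence
\[
\hat\ell_1=\hat\ell_1(0)+\kappa\int_0^t\big(v^2+2k_1\xi v+k_1^2\xi^2\big)\,d\tau=\frac\kappa\mu v+O(\xi^2),\qquad\hat\ell_2=O(\xi),
\]
and
\begin{equation}\label{eq:motion1}
\phi=\Big(\mu+\frac{\ug\kappa}{\mu}\Big)v^2+O(\xi^2v)=2\sqrt{\ug\kappa}\;v^2+O(v^{3/2}).
\end{equation}
So the required bound holds with $q=3/2$ and $d$ large.

Suppose instead that the second condition in \eqref{eq:threshold} fails at some $\sigma>k_1$. Let $T=\infty$ and $\xi(t)=\exp((\sigma-k_1)t)$. Then $w=\sigma\xi$, $\hat\ell_1=\kappa\sigma^2\xi^2/(2(\sigma-k_1))+O(1)$ and $\hat\ell_2=O(\xi)$. Therefore
\begin{equation}\label{eq:motion2}
\phi=\frac{\ug\kappa\sigma^3}{2(\sigma-k_1)}\,\xi^3+O(\xi)\le H(\xi,w)+O(\xi),
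\end{equation}
and the required bound again holds for $d$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monomial}]
(a) Take $H(r,w)=br^3$. The difference between $\|x\|^3$ and $\|e\|^3$ is $O((1+\|x\|)^2)$, so it is absorbed by the last term of \eqref{eq:crit}. The minimum of $\sigma^3/(2(\sigma-k_1))$ over $\sigma>k_1$ is $27k_1^2/8$, attained at $\sigma=3k_1/2$. Both directions now follow from Theorem~\ref{th:sharp}.

(b) If $\beta<2$ and $\alpha+\beta<3$, choose $q\in(1,2)$ with $q\ge\max\{\beta,\alpha+\beta-1\}$. Then
\[
(1+\|x\|)^\alpha(1+\|\dot x\|)^\beta\le(1+\|x\|)(1+\|\bar x\|)^q,
\]
and Theorem~\ref{th:sharp}(i) applies with $a=0$, $H=0$. Otherwise, use the construction in the proof of Theorem~\ref{th:sharp}(ii) with $E=d(1+\|x\|)^\alpha(1+\|\dot x\|)^\beta$ and $d$ large. If $\beta\ge2$, the motion in \eqref{eq:motion1} has $|\phi|\le Cv^2<E$. If $\alpha+\beta\ge3$, the motion in \eqref{eq:motion2} with $\sigma=k_1+1$ has $\dot\xi=\xi$ and $|\phi|\le C\xi^3<E$.
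\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:new}]
Fix a maximal solution. Dividing \eqref{eq:new} by $k_{\ell_2}\hat\ell_2^\gamma$ and integrating gives, for every $t<T$,
\begin{equation}\label{eq:budget}
\int_0^tw\,d\tau\le\int_0^t\psi(2w)\,w\,d\tau=\frac1{k_{\ell_2}}\int_{\hat\ell_2(0)}^{\hat\ell_2(t)}s^{-\gamma}\,ds<\varepsilon .
\end{equation}
Since $e(t)-\exp(-k_1t)e(0)=\int_0^t\exp(-k_1(t-\tau))e_v(\tau)\,d\tau$, the second bound in \eqref{eq:transient} holds on $[0,T)$. Thus $e$ is bounded, and there are constants $X$ and $c$ with $\|x\|\le X$ and $\|\dot x\|\le w+c$ on $[0,T)$.

We next show that $w$ is bounded. By Assumption~\ref{ass:vel}, there is a sequence $(V_j)_{j\geq1}$ with
\[
V_1\ge\max\{1,4c,2w(0)\},\qquad V_{j+1}\ge2V_j,\qquad\Omega(X,V_j)\le CV_j^2\psi(V_j).
\]
The sets $I_j=\{t<T:\ V_j/2<w(t)<3V_j/4\}$ are pairwise disjoint. On $I_j$ we have $\|\dot x\|\le V_j$ and $V_j\le2w$. So \eqref{eq:basic} with $g_0=0$ gives
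\[
\dot w\le\|\Delta\|\le C_1V_j^2\psi(V_j)\le2C_1V_j\,\psi(2w)\,w\qquad\text{on }I_j,
\]
with $C_1>0$ independent of $j$. Suppose that $w$ is unbounded. Then for each $j$ there is $t_j<T$ with $w(t_j)\ge3V_j/4$, and \eqref{eq:clamp} yields
\[
\frac{V_j}4=\int_{I_j\cap[0,t_j]}\dot w\,dt\le2C_1V_j\int_{I_j}\psi(2w)\,w\,dt .
\]
Each $I_j$ thus contributes at least $1/(8C_1)$ to $\int_0^T\psi(2w)w\,dt$, which contradicts \eqref{eq:budget}.

Hence $e$ and $e_v$ are bounded, and Lemma~\ref{lem:bounded} shows that tracking is achieved. Letting $t\to\infty$ in \eqref{eq:budget} gives the first bound in \eqref{eq:transient}. With $D$, $g_0$ and $\Psi$ as in the proof of Lemma~\ref{lem:bounded}, inequalities \eqref{eq:integrated} and \eqref{eq:budget} also give
\begin{equation}\label{eq:gainbound}
\hat\ell_2(t)^{2-\gamma}\le\hat\ell_2(0)^{2-\gamma}+\frac{(2-\gamma)k_{\ell_2}}{g_0}\big(\Psi(w(0))+D\varepsilon\big).
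\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:task}]
By \eqref{eq:transient}, $\|x(t)-\pd(t)\|\le\|e(0)\|+\varepsilon\le\rho$ for all $t\ge0$. The claim follows from the definition of the margin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
Assume (b). If $\|F\|\le\Phi(\|x\|,\|\dot x\|)$, then $\Omega\le\Phi$, so Assumption~\ref{ass:vel} holds and Theorem~\ref{th:new} gives (c). Taking $\unn=0$ and $g=I$ shows that (c) implies (a).

Assume (a), and fix a policy $(\mathsf P,\vartheta_0)$ that survives every member of $\mathcal E$. For $V\ge0$, let
\begin{align*}
m_0(V)&=\sup\{\|\vartheta_0(\bar x)\|:\ \|x\|\le V,\ \|\dot x\|\le V\},\\
m(V)&=1+\sup\{\|u\|+\|\upsilon\|:\ (u,\upsilon)\in\mathsf P(\bar x,\vartheta,t),\\
&\hspace{7em}\|x\|\le V,\ \|\dot x\|\le V,\ \|\vartheta\|\le1+m_0(V+1),\ 0\le t\le1\}.
\end{align*}
Both functions are finite and nondecreasing. Choose a smooth nondecreasing $\psi$ with
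\[
\psi(V)\ge2(1+V)^3m(V)\qquad\text{for all }V\ge0 .
\]
This function depends only on the policy. We claim that $\liminf_{V\to\infty}\Phi(X,V)/\psi(V)\le1$ for all $\Phi\in\mathcal E$ and $X\ge0$.

Otherwise there are $\Phi\in\mathcal E$, $X\ge0$ and $V_0\ge1$ such that $\Phi(X,V)\ge\psi(V)$ for all $V\ge V_0$. Let $\omega:\R^{2n}\to[0,1]$ be smooth, equal to $0$ if $\|x\|\le X$ or $\|\dot x\|\le V_0$, and equal to $1$ if $\|x\|\ge X+1$ and $\|\dot x\|\ge V_0+1$. The drift
\[
f(\bar x)=\omega(\bar x)\,\psi(\|\dot x\|)\,\frac{\dot x}{\|\dot x\|},
\]
extended by zero at $\dot x=0$, is smooth. By monotonicity of $\Phi$, it satisfies $\|f(\bar x)\|\le\Phi(\|x\|,\|\dot x\|)$.

Let $V_1=V_0+X+4$, $x(0)=(X+2)\mathbf i_1$ and $\dot x(0)=V_1\mathbf i_1$. By (a), the closed loop has a solution on $[0,\infty)$. Write $V(t)=\|\dot x(t)\|$, and let $\tau$ be the first time at which one of the equalities
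\begin{equation}\label{eq:exit}
t=1,\qquad\|x(t)-x(0)\|=1,\qquad\|\vartheta(t)-\vartheta(0)\|=1,\qquad V(t)=V_1-1
\end{equation}
holds. On $[0,\tau]$ we have $\omega=1$, $\|x\|\le X+3\le V$, and $\|\vartheta\|\le1+m_0(V_1)\le1+m_0(V+1)$. Hence $\|u\|+\|\dot\vartheta\|\le m(V)$, and
\[
\dot V\ge\psi(V)-m(V)\ge(1+V)^3m(V).
\]
In particular $V(\tau)\ge V_1$. Each of $1$, $\|\dot x\|$ and $\|\dot\vartheta\|$ is at most $(1+V)m(V)\le\dot V/(1+V)^2$. Integrating over $[0,\tau]$ gives
\[
\max\{\tau,\ \|x(\tau)-x(0)\|,\ \|\vartheta(\tau)-\vartheta(0)\|\}\le\frac1{1+V_1}<1 .
\]
So none of the equalities \eqref{eq:exit} holds at $\tau$, a contradiction. This proves the claim, and hence (b).

Finally, for any $\psi$ as in (b), the envelope $\Phi(X,V)=(1+V)\psi(V)$ violates the condition in (b). So the family of all envelopes does not satisfy (b).
\end{proof}

\end{document}
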